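# Removing the Participation Bias by Reading Ratings in Order

Claude

*Autonomous unpublished manuscript*

## Abstract

When the chance that a rater posts depends on her rating, the posted average is biased. Guo, Kong and Liu showed that, for independent ratings, this costs every aggregator a constant worst-case regret, however many raters there are. We show that dependence between successive ratings can remove the bias entirely. This holds even if the aggregator sees only the list of posts and does not know how many raters stayed silent, or where.

We determine the minimax regret, up to constant factors, for $n$ ratings that follow an unknown Markov chain of order $k$ and dependence strength $\varepsilon$. If the silent raters are marked, it is $\min\{1,1/(n\varepsilon^2)\}$ for every $k\ge1$. If they are invisible, there is a threshold at order two: the regret stays constant for $k=1$, and is $\min\{1,1/(n\varepsilon^4)\}$ for every $k\ge2$. We also find the sharp cost of departures from the Markov model. For almost every chain of every order at least two, one aggregator with no knowledge of the parameters has vanishing regret.

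## 1 Introduction

Suppose you are comparing two hotels, each with as many bad reviews as good ones. At the first, half of the unhappy guests never wrote a review. At the second, half of the happy guests never did. The second hotel is clearly better, but the two histograms are the same.

Guo, Kong and Liu [9] quantified this obstacle. Their ratings are independent, take values in $\{1,\dots,m\}$, and are posted with unknown probabilities in $[q,1]$. Even with infinitely many raters, the best worst-case regret is
$$\left(\frac{(m-1)(1-q)}{2(1+q)}\right)^2 .$$
They assume independence because correlation could make recovery impossible, and they return to this assumption when discussing future work.

A review page, however, also has an order, and guests who arrive close together tend to have related experiences. A silent guest then affects the pattern of the surrounding reviews. We ask when this effect is enough to undo the bias, and how many raters it takes.

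### 1.1 Problem Statement

Raters arrive one at a time with ratings $x_1,x_2,\ldots\in[m]=\{1,\dots,m\}$. Given the past and her own rating, rater $t$ posts with probability $g_{x_t}$, where $g\in[q,1]^m$ is unknown. Her *record* $\hat x_t$ is $x_t$ if she posts and $0$ otherwise. The law of the whole process is an *information structure* $\theta$. As in [9], there are two settings.

- **Known sample size.** The aggregator sees $(\hat x_1,\dots,\hat x_n)$, with the zeros in place.
- **Unknown sample size.** The aggregator sees only the nonzero records $y_1,\dots,y_N$, in order.

The *regret* of an aggregator $f$ is its squared distance from the average of all ratings:
$$R_n(f,\theta)=\mathbb E\,(f-\bar x)^2,\qquad \bar x=\frac1n\sum_{t\le n}x_t .$$
This is the objective in the abstract of [9]. The body of [9] uses a difference of squared errors about the population mean. Our upper bounds also hold for that version when the ratings form a stationary chain, since $\bar x$ then has variance $O(1/n)$.

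**Dependence.** A *kernel of order $k$* gives the probability $P(s\mid v)$ of rating $s$ after the ratings $v\in[m]^k$. For $u\in[m]^{k-1}$, define the $m\times m$ matrix
$$A_u(a,s)=P(s\mid au).$$
It describes the influence of the rating $k$ steps back. Write $\operatorname{osc}h=\max h-\min h$. The *strength* of $P$ is the largest $\varepsilon$ such that $\operatorname{osc}(A_uh)\ge\varepsilon\operatorname{osc}h$ for all $u$ and all $h\in\mathbb R^m$.

Independent ratings have strength $0$. The strength is positive exactly when every $A_u$ is invertible, which holds for Lebesgue-almost every kernel. The *copying kernel*
$$P(s\mid au)=(1-\lambda)p_s+\lambda\mathbb 1\{s=a\},$$
where $p$ is a distribution on $[m]$, has strength $\lambda$.

All norms are maximum norms or their induced matrix norms. Each coordinate of $A_uh$ is an average of $h$, so $\|h\|\le\|A_uh\|+\operatorname{osc}h$. Strength at least $\varepsilon$ therefore gives
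$$\|A_u^{-1}\|\le3/\varepsilon. \tag{1}$$

Fix $m\ge2$, $k\ge1$, $q\in(0,1)$ and $\eta\in(0,\frac1{4m}]$. The constants $c,C$, and those in $O(\cdot)$ and $\asymp$, depend only on these four numbers. For $\varepsilon\in(0,\frac14]$, let $\mathcal K_\varepsilon$ be the set of order-$k$ kernels with entries at least $\eta$ and strength at least $\varepsilon$.

The ratings need not be exactly Markov. Let $\mathcal I_{\varepsilon,\beta}$ contain the information structures for which some $P\in\mathcal K_\varepsilon$ has the following property: given the entire past, the law of $x_t$ is always within total variation distance $\beta$ of $P(\cdot\mid x_{t-k}\cdots x_{t-1})$. The initial history $x_{1-k},\dots,x_0$ is arbitrary. The minimax regrets are
$$R_n^{\rm kn}=\inf_f\sup_{\theta\in\mathcal I_{\varepsilon,\beta}}R_n(f,\theta),\qquad 
R_n^{\rm un}=\inf_f\sup_{n'\ge n}\ \sup_{\theta\in\mathcal I_{\varepsilon,\beta}}R_{n'}(f,\theta).$$
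In the second, $f$ sees only the posts and must serve every audience of size at least $n$.

**Example 1.1 (What the order reveals).** Let $m=2$, and let the ratings follow a stationary copying chain with $0<\lambda<1$. Hotel A has $p=(\frac23,\frac13)$ and $g=(\frac12,1)$. Hotel B has $p=(\frac13,\frac23)$ and $g=(1,\frac12)$.

Take $k=1$. A posted $1$ is followed by a silent guest with probability $\frac13+\frac\lambda6$ at A and $\frac13-\frac\lambda3$ at B, so the records distinguish the hotels. Once the zeros are removed, the two stationary lists of posts have the same law, by identity (3) below. For $k=2$, our results show that the posts alone distinguish them.

### 1.2 Summary of Results

For exact Markov chains ($\beta=0$), the minimax regret has the following order.

| Ratings | Known sample size | Unknown sample size |
|---|---|---|
| independent [9] | $1$ | $1$ |
| order $k=1$ | $\min\{1,\,1/(n\varepsilon^2)\}$ | $1$ |
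| order $k\ge2$ | $\min\{1,\,1/(n\varepsilon^2)\}$ | $\min\{1,\,1/(n\varepsilon^4)\}$ |

**The sample size is known.** Section 3 gives a linear program that attains the optimal rate. For binary ratings, it has vanishing regret on every stationary ergodic process that is not independent. This section adapts the shadow variable method and serves as a benchmark.

**The sample size is unknown.** Section 4 contains the main result. From order two on, the posts determine all $m$ participation probabilities, and hence the fraction of silent raters. The minimax regret is
$$R^{\rm un}_n\asymp\min\left\{1,\ \frac{1/n+\beta^2}{\varepsilon^4}\right\}.$$
So the bias can be removed exactly when $n\varepsilon^4\to\infty$ and $\beta/\varepsilon^2\to0$. Section 5 illustrates the recovery by expressing each $1/g_r$ as an eigenvalue of an observable matrix.

## 2 Related Literature

**Robust Rating Aggregation.** Following the worst-case approach of Arieli, Babichenko and Smorodinsky [2], Guo, Kong and Liu [9] proposed two aggregators based on histograms. Their Polarizing-Averaging Aggregator reports the midpoint of the interval of compatible means. That interval also appears in Aronow and Lee [3]. Ma et al. [13] give minimax rates for a broader family of selection models. These works treat independent observations. We keep the participation model of [9] and change the law of the ratings.

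**Participation Bias.** A *shadow variable* is related to the outcome but has no further effect on participation. It can identify the selection mechanism [7, 14]. Chen, Simchi-Levi and Xiong [6] apply weak shadow variables to ratings, and Bücker [5] studies inference as their relevance vanishes. Section 3 uses earlier posts in this role, and its estimating equations come from that literature. Those equations need a record of each silent rater, which Section 4 does not have.

**Sequences with Unmarked Gaps.** Perets, Kozdoba and Mannor [15] study state-dependent omissions at unknown locations. They point out the lack of identification for first-order chains, and their samplers use information about the omission probabilities or the original length. Barsotti et al. [4] recover a chain observed at random times by exploiting known zeros in its transition matrix. A higher-order chain also has such zeros. In [4], however, the full state is observed and the gaps are independent of the chain, so the mean is not biased. Hartung, Holden and Peres [10] allow unknown letter-dependent deletion probabilities, but use many traces of one string. We have a single list, a hidden state, and unknown rating-dependent deletions.

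Our proof uses the observable-operator view of hidden Markov models [11, 12]. Dependence is known to identify unknown noise in other problems [8], with rates that deteriorate near independence [1]. To our knowledge, the threshold at order two and the rates in Section 4 are new.

## 3 Rating Aggregation with Known Sample Size

For positive weights $w'=(w'_1,\dots,w'_m)$, put $w'_0=0$ and
$$F(w')=\frac{\sum_jw'_{y_j}\,y_j}{\sum_jw'_{y_j}},$$
with $F=1$ if there are no posts. The correct weights are $w_r=1/g_r$. Both of our aggregators estimate them and then apply $F$.

With the correct weights, $w_{\hat x_t}-1$ has mean zero whatever came before. For a word $v$ over $[m]$, possibly empty, let $\chi_t(v)$ indicate that $t>|v|$ and that the $|v|$ records just before $t$ spell $v$.

**Definition 3.1 (Lagged Reweighting Aggregator).** Let
$$J_v(w')=\frac1n\sum_{t\le n}\chi_t(v)(w'_{\hat x_t}-1),\qquad J(w')=\sum_v(2m)^{-|v|}\,|J_v(w')| .$$
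LRA outputs $F(\hat w)$, where $\hat w$ minimizes $J$ over $[1,1/q]^m$.

**Theorem 3.2.**

1. *If $\beta\le\eta\varepsilon/2$, then $R_n^{\rm kn}\asymp\min\{1,1/(n\varepsilon^2)\}$, and LRA attains this rate.*
2. *Let the ratings be stationary and ergodic, with participation decisions independent given the ratings. Suppose the laws of the next rating, conditioned on finite words of preceding ratings, span $\mathbb R^m$. Then the regret of LRA tends to zero. For $m=2$, this covers every process that is not independent.*

**Proof Sketch.** Up to noise, the quantities $J_{au}(w')$ are positive multiples of the entries of $A_uh$, where $h_s=g_sw'_s-1$. Inverting $A_u$ costs a factor $1/\varepsilon$. For the lower bound, we compare two copying chains whose records have the same limiting histogram. Complete proofs of all results are in Appendix A.

## 4 Rating Aggregation with Unknown Sample Size

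We first describe the posts under a pair $(P,g)$. The *state* is the word of the last $k$ ratings, posted or not. Let $T$ be its transition matrix, and let $E_r$ be the diagonal projection onto states ending in $r$. Put
$$G=\sum_rg_rE_r,\qquad D=I-G,\qquad W=G^{-1}.$$
From one post to the next, the state moves according to $S=\sum_{i\ge0}(TD)^iTG$. Splitting off the first or the last step gives
$$(I-TD)S=TG,\qquad T=S\big(W-(W-I)T\big). \tag{2}$$
If $T$ is invertible, then
$$I-S^{-1}=W(I-T^{-1}). \tag{3}$$

Every entry of $S^k$ is at least $(q\eta)^k$, so $S$ has a unique stationary law $\sigma$. Let $Q^\ell_{P,g}$ be the law of $\ell$ consecutive posts under $\sigma$. Let $\hat Q^\ell$ be the empirical law of the length-$\ell$ windows of $y_1,\dots,y_N$, defined arbitrarily if $N<\ell$. Set $L=2km^k+2$.

**Definition 4.1 (Sequence-Fitting Aggregator).** SFA chooses $(\hat P,\hat g)$ in the compact set $\mathcal K_\varepsilon\times[q,1]^m$ to minimize $\mathrm{TV}(Q^L_{\hat P,\hat g},\hat Q^L)$. It outputs $F(1/\hat g)$, and estimates the number of raters by $\hat n=\sum_j1/\hat g_{y_j}$.

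SFA uses neither $n$ nor $\beta$.

### 4.1 Analysis of SFA in the asymptotic case

With infinitely many posts, the question is whether $Q^L_{P,g}$ determines $g$. At order one it may say nothing about $g$. Indeed, if $S$ is a positively correlated two-state chain, then $I-S^{-1}$ is a Markov generator. So is $G(I-S^{-1})$, and therefore (3) has a stochastic solution $T$ for every $g$.

At higher orders the answer is yes, with a Lipschitz bound.

**Lemma 4.2 (The posts determine participation).** *Let $P,P'$ be kernels whose orders lie in $\{2,\dots,k\}$, with entries at least $\eta$ and strengths $\varepsilon,\varepsilon'>0$. For all $g,g'\in[q,1]^m$,*
$$\|g-g'\|\le\frac{C}{\varepsilon\varepsilon'}\,\mathrm{TV}\big(Q^L_{P,g},Q^L_{P',g'}\big).$$

**Proof Sketch.** Under $P$, a signed combination of pasts forces the next rating to be $r$. Under $P'$, a signed combination of futures forces the previous rating to be $r$. Their coefficients have size $1/\varepsilon$ and $1/\varepsilon'$. From order two on, we can also require the neighbors of this rating to differ from $r$.

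Placing one combination on each side yields an equation $(1-g_r/g'_r)\psi\approx0$. The factor $\psi$ is a signed quantity that could vanish. A minimum principle bounds it away from zero when $g_r<g'_r$. Exchanging the two pairs handles $g_r>g'_r$.

### 4.2 Analysis of SFA in the finite case

**Theorem 4.3 (Main theorem).** *Let $n\ge1$, $\varepsilon\in(0,\frac14]$ and $\beta\in[0,1]$. Then*
$$R_n^{\rm un}\asymp\begin{cases}1,&k=1,\\[4pt]\min\left\{1,\ \dfrac{1/n+\beta^2}{\varepsilon^4}\right\},&k\ge2.\end{cases}$$
*For $k\ge2$, SFA attains this rate, and $\mathbb E(\hat n/n-1)^2$ satisfies the same upper bound.*

**Proof Sketch.** Window frequencies have error $O(n^{-1/2}+\beta)$, so Lemma 4.2 gives the upper bound. For the lower bound, hide a fraction $\tau$ of the lowest ratings in a copying chain. The average moves by order $\tau$. Yet the conditional laws of the posts are within $O(\tau\varepsilon^2)$ of another order-$k$ kernel, which explains them with no silent raters. For $k=1$ the posts are exactly Markov.

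The parameters need not be known.

**Corollary 4.4.** *There is one aggregator, depending only on $m$ and the posts, with the following property. For every $k\ge2$, almost every Markov kernel $P$ of order $k$, and every $g\in(0,1]^m$, its regret is at most $C_{P,g}(\log n)^2/n$ for all $n\ge2$.*

## 5 Illustration of the Recovery

For order two, windows of four posts usually suffice. Write $Q$ for stationary probabilities of posted words, and define the $m\times m$ matrices
$$H_r(a,b)=Q(arb),\qquad H_{rs}(a,b)=Q(arsb).$$
Let $H$ be the block matrix $(H_{rs})_{r,s}$.

**Proposition 5.1.** *Let $k=2$. For almost every $(P,g)$, the matrix $H$ is invertible, and $1/g_r$ is an eigenvalue of $I-(H^{-1})_{rr}H_r$ with multiplicity at least $m-1$.*

On a five-star scale, the participation probability of $r$-star raters is thus the reciprocal of the repeated eigenvalue of an observable $5\times5$ matrix.

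## 6 Conclusion

The constant regret in [9] can disappear once ratings are dependent. One step of memory suffices when silent raters are marked. When they are invisible, two steps are necessary and sufficient, and the required number of raters grows from $\varepsilon^{-2}$ to $\varepsilon^{-4}$.

These are statistical limits. Our constants are large, we do not claim that SFA is computationally efficient, and we have not tested it on data. The lower bound in $\beta$ shows that any method for these classes needs an accurate Markov model. We leave open the sharp dependence on $m$ and $k$, and the optimal rate when $n$ is known but the positions of the silent raters are not.

## A Omitted Proofs

### A.1 Proof of Lemma 4.2

Let $k_1,k_2$ be the orders of $P,P'$, and let $\delta$ be the total variation distance in the statement. Put
$$d=m^k,\qquad \zeta=\frac{\delta}{\varepsilon\varepsilon'},\qquad\gamma_r=\frac{g_r}{g'_r}.$$
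Primes denote the matrices of the second pair, and $\mathbf 1$ is the all-ones vector.

We use polynomials in noncommuting variables $\mathsf s,\mathsf e_1,\dots,\mathsf e_m$. The *degree* counts only occurrences of $\mathsf s$. The *size* $|\mathsf p|$ is the sum of the absolute values of the coefficients. Let $[\mathsf p]$ be the value at $(S,E_1,\dots,E_m)$, and $[\mathsf p]'$ the value at $(S',E'_1,\dots,E'_m)$.

For a monomial $\mathsf p$ of degree less than $L$, the number $\sigma[\mathsf p]\mathbf 1$ is the probability of an event about $L$ consecutive posts. The event is the same for both pairs. Hence every polynomial of degree less than $L$ satisfies
$$\big|\sigma[\mathsf p]\mathbf 1-\sigma'[\mathsf p]'\mathbf 1\big|\le|\mathsf p|\,\delta. \tag{4}$$

**First Step: $T$ is the value of a bounded polynomial.** The matrix $M=G+DS$ is stochastic, and (2) gives $S=TM$. Then $(I-DT)M=M-DS=G$, so $\|M^{-1}\|\le2/q$. The eigenvalues of $M$ therefore have modulus in $[q/2,1]$.

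By the Cayley–Hamilton theorem, $M^{-1}$ is a polynomial in $M$ of degree less than $d$ with coefficients $O(1)$. Since $T=SM^{-1}$, there is a polynomial $\mathsf a$ of degree at most $d$ and size $O(1)$ with $[\mathsf a]=T$. Likewise there is such a polynomial $\mathsf b$ with $[\mathsf b]'=T'$.

**Second Step: identities transfer between the pairs.** We claim that
$$\deg\mathsf p\le kd+1\ \text{ and }\ [\mathsf p]'\mathbf 1=0\quad\Longrightarrow\quad\big\|[\mathsf p]\mathbf 1\big\|\le C|\mathsf p|\,\delta. \tag{5}$$
For a state $v\in[m]^{k_1}$, let $\mathsf u=\mathsf a\mathsf e_{v_1}\cdots\mathsf a\mathsf e_{v_{k_1}}$. The row vector $\sigma[\mathsf u]$ is supported on $v$ and has mass at least $\eta^k$. The degree of $\mathsf u\mathsf p$ is at most $2kd+1<L$. Applying (4) to $\mathsf u\mathsf p$ bounds the $v$-coordinate of $[\mathsf p]\mathbf 1$, which proves (5).

On the state space of the *first* pair, define
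$$B=[\mathsf b],\qquad\Gamma=\sum_r\gamma_rE_r,\qquad\psi_s=BE_s\mathbf 1 .$$
Applying (5) to $\mathsf b-1$ gives
$$\sum_s\psi_s=\mathbf 1+O(\delta). \tag{6}$$

Next let $\mathsf w=\sum_r\mathsf e_r/g'_r$ and $\mathsf z=\mathsf b-\mathsf s(\mathsf w-(\mathsf w-1)\mathsf b)$. The second identity in (2) says that $[\mathsf z]'=0$. The first identity, with $G[\mathsf w]=\Gamma$, gives
$$(I-TD)[\mathsf z]=(I-TD)B-T\big(\Gamma-(\Gamma-G)B\big)=B-T\Gamma-T(I-\Gamma)B .$$
Let $\phi=[\mathsf p]\mathbf 1$ with $\deg\mathsf p\le(k-1)d$. Applying (5) to $\mathsf z\mathsf p$, we obtain
$$B\phi=T\big(\Gamma\phi+(I-\Gamma)B\phi\big)+O(|\mathsf p|\,\delta). \tag{7}$$

**Third Step: isolating one rating.** Fix $r\ne s$ and set
$$\mathsf p=\sum_{\substack{u\in[m]^{k_2-1}\\u_1=s}}\ \sum_{t\in[m]}(A'_u)^{-1}(t,r)\ \mathsf e_{u_1}(\mathsf b\mathsf e_{u_2})\cdots(\mathsf b\mathsf e_{u_{k_2-1}})(\mathsf b\mathsf e_t).$$
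This uses $k_2\ge2$. The degree is at most $(k-1)d$, and the size is $O(1/\varepsilon')$ by (1).

The vector $[\mathsf p]'\mathbf 1$ vanishes on states that do not end in $s$. From a state ending in $as$, the ratings $u_2,\dots,u_{k_2-1}$ lead to the state $au$. The sum over $t$ then contributes
$$\sum_tA'_u(a,t)(A'_u)^{-1}(t,r)=\mathbb 1\{a=r\}.$$
The probabilities of $u_2,\dots,u_{k_2-1}$ sum to one. Thus $[\mathsf p]'\mathbf 1$ is the indicator of the states ending in $rs$. It follows that $[\mathsf b\mathsf p-\mathsf e_r\mathsf b\mathsf e_s]'\mathbf 1=0$.

Let $\phi=[\mathsf p]\mathbf 1$. By (5), $B\phi=E_r\psi_s+O(\delta/\varepsilon')$. Also $\phi=E_s\phi$, because every monomial of $\mathsf p$ begins with $\mathsf e_s$. So (7) becomes
$$E_r\psi_s=Th+O(\delta/\varepsilon'),\qquad h=\gamma_s\phi+(1-\gamma_r)E_r\psi_s .$$

Take $u\in[m]^{k_1-1}$ whose last letter is not $r$. This uses $k_1\ge2$. The left side vanishes at every state $au$, so
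$$\sum_tA_u(a,t)h(ut)=O(\delta/\varepsilon')\quad\text{for all }a.$$
By (1), $h(ut)=O(\zeta)$ for all $t$. Taking $t=r$ and using $\phi(ur)=0$, we conclude that
$$(1-\gamma_r)\,\psi_s(ur)=O(\zeta)\quad\text{whenever $s\ne r$ and $u$ does not end in $r$.} \tag{8}$$

**Fourth Step: a minimum principle.** Suppose $\gamma_r<1$, and fix $s\ne r$. Let $v=au$ be any state ending in $r$, so that $u$ also ends in $r$. Equation (7) with $\mathsf p=\mathsf e_s$ reads
$$\psi_s(v)=\sum_tP(t\mid v)\Big[\gamma_s\mathbb 1\{t=s\}+(1-\gamma_t)\psi_s(ut)\Big]+O(\delta).$$
For $t\notin\{r,s\}$, the bracket is $O(\zeta)$ by (8). For $t=s$, (6) and (8) show that it equals
$$\gamma_s+(1-\gamma_s)\Big(1-\sum_{s'\ne s}\psi_{s'}(us)\Big)+O(\delta)=1+O(\zeta).$$
Therefore
$$\psi_s(v)=P(s\mid v)+(1-\gamma_r)P(r\mid v)\,\psi_s(ur)+O(\zeta). \tag{9}$$

We may assume that the error in (9) is at most $\eta/2$ in absolute value. Otherwise $\zeta\ge c$, and the lemma is trivial. Let $\mu$ be the minimum of $\psi_s$ over states ending in $r$. At a minimizing state, (9) gives $\mu\ge\eta/2+b\mu$, where $b=(1-\gamma_r)P(r\mid v)\in[0,1)$. Hence $\mu\ge\eta/2$.

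Now apply (8) to any word $u$ that does not end in $r$. Since $\psi_s(ur)\ge\mu$, we get $1-\gamma_r=O(\zeta)$. Thus $g'_r-g_r\le C\zeta$, an inequality that also holds when $\gamma_r\ge1$. Exchanging the two pairs gives $g_r-g'_r\le C\zeta$. ∎

### A.2 Upper bounds

**Lemma A.1.** *For any data-dependent positive weights $w'$,*
$$\mathbb E(F(w')-\bar x)^2\le C\big(1/n+\mathbb E\min\{1,\|w'-w\|^2\}\big),$$
$$\mathbb E\Big(\frac1n\sum_jw'_{y_j}-1\Big)^2\le C\big(1/n+\mathbb E\|w'-w\|^2\big).$$

*Proof.* Let $U_0=\frac1n\sum_tw'_{\hat x_t}$ and $U_1=\frac1n\sum_tw'_{\hat x_t}\hat x_t$. Since $U_1=FU_0$, we have
$$F-\bar x=(U_1-\bar x)-F\,(U_0-1).$$
For $w'=w$, both differences on the right are averages of bounded martingale differences, so their second moments are $O(1/n)$. Replacing $w$ by $w'$ changes each by at most $m\|w'-w\|$. Finally, $F$ and $\bar x$ lie in $[1,m]$. ∎

**Lemma A.2.** *Let $\theta\in\mathcal I_{\varepsilon,\beta}$ have kernel $P$ and participation probabilities $g$. For $\ell\le qn/4$ and $t\ge1$,*
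$$\Pr\Big[\mathrm{TV}(\hat Q^\ell,Q^\ell_{P,g})>C\ell m^\ell\big(t/\sqrt n+\beta\big)\Big]\le2m^\ell e^{-t^2}+e^{-cn}.$$

*Proof.* Let $Z_j$ be the state at the $j$-th post of the infinite process. Starting from this post, couple the process with the exact chain, one rater at a time. The coupling fails by the next post with probability at most $\sum_{i\ge0}(1-q)^i\beta=\beta/q$. So the conditional law of $Z_{j+1}$ is within $\beta/q$ of $S(Z_j,\cdot)$.

Let $\omega_j=(Z_j,\dots,Z_{j+\ell-1})$, and let $\tilde S$ be the transition matrix of these windows under the exact chain. Fix $v\in[m]^\ell$. Let $\varphi(\omega)$ be the indicator that the last letters of the states in $\omega$ spell $v$, minus $Q^\ell_{P,g}(v)$.

The entries of $S^k$ are bounded below, so $\|\tilde S^i\varphi\|\le\min\{1,Ce^{-c(i-\ell)}\}$. Hence $h=\sum_{i\ge0}\tilde S^i\varphi$ satisfies $\|h\|\le C\ell$ and $\varphi=h-\tilde Sh$. Consequently
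$$\sum_{i\le j}\varphi(\omega_i)=h(\omega_1)-h(\omega_{j+1})+\sum_{i\le j}\big[h(\omega_{i+1})-\tilde Sh(\omega_i)\big].$$
The terms of the last sum are $O(\ell)$ and have conditional means $O(\ell\beta)$. By the maximal Azuma inequality, with probability at least $1-2e^{-t^2}$ the left side is $O(\ell(t\sqrt n+\beta n))$ for all $j\le n$.

Except with probability $e^{-cn}$, we have $N\ge qn/2$, so there are at least $qn/4$ windows. Divide by their number and take a union bound over $v$. ∎

**Upper bound in Theorem 4.3.** The regret is always at most $m^2$. This covers $k=1$ and bounded $n$. Otherwise Lemma A.2 gives
$$\mathbb E\,\mathrm{TV}(\hat Q^L,Q^L_{P,g})^2\le C(1/n+\beta^2).$$
The fitted pair satisfies $\mathrm{TV}(Q^L_{\hat P,\hat g},Q^L_{P,g})\le2\,\mathrm{TV}(\hat Q^L,Q^L_{P,g})$. By Lemma 4.2,
$$\mathbb E\|\hat g-g\|^2\le C(1/n+\beta^2)/\varepsilon^4 .$$
Lemma A.1 now gives the bounds for SFA and for $\hat n$. They decrease with $n$, so they cover all $n'\ge n$. ∎

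**Proof of Corollary 4.4.** Let $\mathcal C_j$ contain the pairs $(P,g)$ of order in $\{2,\dots,j\}$ whose kernel entries, strength and participation probabilities are all at least $1/j$. These classes increase with $j$. For almost every $P$ and every $g$, the true pair lies in some $\mathcal C_{j_0}$.

Let $\ell_N$ be the largest integer $\ell\ge1$ with $\ell m^\ell\le(\log N)^{1/4}$. Find the least $j\le N$ for which some $(\hat P,\hat g)\in\mathcal C_j$ satisfies
$$\mathrm{TV}\big(Q^{\ell_N}_{\hat P,\hat g},\hat Q^{\ell_N}\big)\le(\log N)/\sqrt N,$$
and output $F(1/\hat g)$. If $\ell_N$ or $j$ does not exist, use equal weights.

Apply Lemma A.2 with $\beta=0$ and $t=(\log n)^{2/3}$ to every $\ell\le\ell_n$. With probability $1-o(1/n)$, we have $N\ge qn/2$ and the true pair passes the test. For large $n$, the chosen pair then lies in $\mathcal C_{j_0}$, and $\ell_N\ge2j_0m^{j_0}+2$. Lemma 4.2 with $k=j_0$ gives $\|\hat g-g\|\le C_{j_0}(\log n)/\sqrt n$. Lemma A.1 completes the proof. ∎

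**Upper bounds in Theorem 3.2.** For part 1, each $J_v(w)$ is an average of bounded martingale differences. Minkowski's inequality gives $\mathbb EJ(w)^2\le C/n$. For $|v|=k$, the choice of $\hat w$ gives $|J_v(\hat w)|\le(2m)^kJ(w)$.

Let $p_t$ be the law of $x_t$ given the past, and let $h_s=g_s\hat w_s-1$. Then
$$J_v(\hat w)=\frac1n\sum_t\chi_t(v)\langle p_t,h\rangle+\sum_s\hat w_s\xi_{v,s},$$
where $\xi_{v,s}=\frac1n\sum_t\chi_t(v)\big(\mathbb 1\{\hat x_t=s\}-g_sp_t(s)\big)$ has second moment at most $1/n$.

Fix $u\in[m]^{k-1}$. By (1), some $a$ satisfies $|(A_uh)(a)|\ge\varepsilon\|h\|/3$. Whenever $\chi_t(au)=1$, the number $\langle p_t,h\rangle$ is within $2\beta\|h\|\le\varepsilon\|h\|/6$ of $(A_uh)(a)$. Hence
$$\frac{\varepsilon\|h\|}6\,\min_{|v|=k}\frac1n\sum_t\chi_t(v)\ \le\ C\Big(J(w)+\max_{|v|=k,\,s}|\xi_{v,s}|\Big).$$
Each disjoint block of $k$ records spells a given $v$ with conditional probability at least $(q\eta/2)^k$. So the minimum is at least $c$, except with probability $Ce^{-cn}$. Thus $\mathbb E\|h\|^2\le C/(n\varepsilon^2)$. Since $\|\hat w-w\|\le\|h\|/q$, Lemma A.1 applies.

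For part 2, the records are a function of the ratings and independent i.i.d. coins, so they are stationary and ergodic. Almost surely, and uniformly in $w'$,
$$J_v(w')\to\Pr[v]\,\Big(\prod_ig_{v_i}\Big)\sum_s\Pr[s\mid v]\,(g_sw'_s-1),$$
where the limit is zero if $\Pr[v]=0$. The weights in $J$ are summable, so $J$ converges uniformly to a continuous function. By the spanning assumption, its only zero is $w$. Hence $\hat w\to w$, and Lemma A.1 applies.

For $m=2$, two distinct probability vectors span $\mathbb R^2$. So the assumption fails only if all the conditional laws coincide, which means that the ratings are independent. ∎

### A.3 Lower bounds

We may assume that $n$ exceeds a large constant. For bounded $n$, take any chain in the class and $g\equiv q$. Nobody posts with probability $(1-q)^n$. Given that event, $\bar x=1$ and $\bar x=m$ each have probability at least $\eta^n$, so the regret is at least $c$.

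An *experiment* is an information structure together with an audience size $n'$, which may be random but is independent of the process.

**Lemma A.3.** *Suppose the observations in experiments 0 and 1 have Kullback–Leibler divergence at most $0.02$. Suppose also that, for some statistic $\tilde x$ of the observations and some $\Delta>0$,*
$$\Pr\nolimits_0[\,n'\ge n,\ \bar x=\tilde x\,]\ge0.8,\qquad\Pr\nolimits_1[\,n'\ge n,\ |\bar x-\tilde x|\ge\Delta\,]\ge0.8 .$$
*Then every aggregator has regret at least $\Delta^2/16$ in one of the two structures, at some possible size $n'\ge n$.*

*Proof.* Let $\mathcal E=\{|f-\tilde x|\ge\Delta/2\}$. By Pinsker's inequality, $\Pr_0[\mathcal E]+\Pr_1[\mathcal E^c]\ge0.9$. One of the terms is at least $0.45$. In that experiment, with probability at least $1/4$, both $n'\ge n$ and $|f-\bar x|\ge\Delta/2$. Now condition on $n'$. ∎

Below, every initial history is $1\cdots1$, and $\tau>0$ is at most a sufficiently small constant.

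**Lower bound in Theorem 3.2.** Both experiments use $n'=n$ and copying kernels with $\lambda=\varepsilon$. Experiment 0 has uniform $p$ and $g=(q,1,\dots,1)$. Experiment 1 changes four numbers:
$$p'_m=\frac1{m(1-\tau)},\qquad p'_1=\frac2m-p'_m,\qquad g'_m=1-\tau,\qquad g'_1=\frac q{mp'_1}.$$
Both structures lie in $\mathcal I_{\varepsilon,0}$. Moreover, $g'_1\le(1+q)/2$, and $p_sg_s=p'_sg'_s$ for all $s$.

Given the earlier records, $\hat x_t=s\in[m]$ has probability $g_s((1-\varepsilon)p_s+\varepsilon\nu_s)$, where $\nu$ is the posterior law of $x_{t-k}$. The same holds with primes. The residue classes of time modulo $k$ are independent, so this posterior uses only records up to time $t-k$.

If $t\le k$ or $\hat x_{t-k}\ne0$, then $\nu=\nu'$. Otherwise $\nu_1=1$, and $\nu'_1=1-O(\tau)$ by Bayes' rule. The conditional probabilities of each record thus differ by $O(\varepsilon\tau)$, and all are at least $c$. By the chain rule and $\mathrm{KL}\le\chi^2$, the divergence is $O(n\varepsilon^2\tau^2)$.

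Take $\tau=c\min\{1,1/(\varepsilon\sqrt n)\}$. Let $\tilde x$ be the average of the records with zeros replaced by ones. In experiment 0, $\bar x=\tilde x$. In experiment 1, the number of silent raters with rating $m$ stochastically dominates $\mathrm{Bin}(n,\eta\tau)$. Since $n\tau\ge c\sqrt n$, we have $\bar x-\tilde x\ge\eta\tau/2$ with probability at least $0.8$. Lemma A.3 applies. ∎

**Lower bound in Theorem 4.3.** Let $n'$ be geometric, with $\Pr[n'\ge t]=z^t$ and $z=1-1/(20n)$. Then $\Pr[n'\ge n]\ge0.95$ and $\mathbb E[n'+1]=20n$.

Experiment 1 uses the copying kernel $P_1$ with uniform $p$ and $\lambda=2\varepsilon$, and $g=(1-\tau,1,\dots,1)$. With its matrices, put
$$S_z=(I-zTD)^{-1}zTG.$$
This describes the move to the next post, on the event that the audience has not ended first. For a law $\nu$ on states and a word $v$ with $|v|\le k$, let $\Phi^z_v(\nu)$ be the vector $\nu S_zE_{v_1}\cdots S_zE_{v_{|v|}}$, normalized to have mass one. Define
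$$\Pi^z(s\mid v,\nu)=\Phi^z_v(\nu)\,S_zE_s\mathbf 1 .$$
By memorylessness, this is the conditional probability that there is a next post and that it equals $s$. Here $v$ consists of the last $k$ posts, or all of them if there are fewer, and $\nu$ is the law of the state just before $v$, given the posts preceding $v$.

These functions are rational in $(\lambda,\tau,z,\nu)$. Their denominators are bounded away from zero for $\lambda,\tau\in[0,\frac12]$ and $z\in[\frac12,1]$, so their first and second derivatives are bounded. We use repeatedly that such a function is $O(ab)$ if it vanishes whenever one of two variables $a,b$ is zero.

**First Step: a competing kernel.** Let $\nu_*$ be uniform, and define $P_0(s\mid v)=\Pi^1(s\mid v,\nu_*)$ for $|v|=k$. At $\tau=0$ this equals $P_1$. Hence $P_0=P_1+O(\tau)$, and its entries are at least $\eta$.

At $\lambda=0$, neither kernel depends on $v$. Therefore
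$$(P_0-P_1)(s\mid v)-(P_0-P_1)(s\mid v')=O(\lambda\tau).$$
These differences sum to zero over $s$. So the matrices $A_u$ of $P_0$ satisfy
$$(A_uh)(a)-(A_uh)(a')=\lambda(h_a-h_{a'})+O(\lambda\tau)\operatorname{osc}h.$$
Thus $P_0$ has strength at least $\lambda(1-C\tau)\ge\varepsilon$, and $P_0\in\mathcal K_\varepsilon$.

**Second Step: the posts almost follow $P_0$.** For $|v|=k$,
$$\Pi^1(s\mid v,\nu)-P_0(s\mid v)=\big(\Phi^1_v(\nu)-\Phi^1_v(\nu_*)\big)\,S_1E_s\mathbf 1 .$$
The first factor vanishes at $\tau=0$, when the state is $v$. It also vanishes at $\lambda=0$, because at least $k$ independent ratings have replaced the starting state. So it is $O(\lambda\tau)$, and its entries sum to zero. The vector $S_1E_s\mathbf 1$ is constant at $\lambda=0$, so its oscillation is $O(\lambda)$. Hence
$$\Pi^1(s\mid v,\nu)-P_0(s\mid v)=O(\varepsilon^2\tau). \tag{10}$$
For $k=1$ the left side is exactly zero, since the last post is the state.

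For any $|v|\le k$, the difference $\Pi^z-z\Pi^1$ vanishes at $\tau=0$ and at $z=1$. Therefore
$$\Pi^z(s\mid v,\nu)=z\,\Pi^1(s\mid v,\nu)+O(\tau/n). \tag{11}$$
Summing over $s$ shows that the list ends with conditional probability $1-z+O(\tau/n)$.

**Third Step: the divergence.** Experiment 0 uses $P_0$, $g\equiv1$ and the same law of $n'$. Its list continues with $s$ with probability $zP_0(s\mid v)$, and ends with probability $1-z$.

Apply the chain rule and $\mathrm{KL}\le\chi^2$ to the divergence of experiment 1 from experiment 0. At each step, the outcome "the list ends" contributes $O(\tau^2/n)$. Each of the first $k$ steps contributes $O(\tau^2)$, because the experiments coincide at $\tau=0$. By (10) and (11), each later step contributes $O(\tau^2(\varepsilon^4+1/n))$. The expected number of steps is at most $20n$. Hence
$$\mathrm{KL}\le C\tau^2(1+n\varepsilon^4),$$
and the term $n\varepsilon^4$ is absent for $k=1$. We obtain $\mathrm{KL}\le0.02$ by taking $\tau=c$ for $k=1$, and $\tau=c\min\{1,1/(\varepsilon^2\sqrt n)\}$ for $k\ge2$.

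If $k\ge2$ and $\beta>n^{-1/2}$, take instead $\tau=c\min\{1,\beta/\varepsilon^2\}$ and modify experiment 0. After the first $k$ ratings, draw each rating from $\Pi^1(\cdot\mid v,\nu)$, where $v$ and $\nu$ are computed from the earlier ratings as if they were posts in experiment 1. By (10), this structure lies in $\mathcal I_{\varepsilon,\beta}$. Only the error (11) remains after the first $k$ steps, so $\mathrm{KL}\le C\tau^2\le0.02$.

**Fourth Step: the averages differ.** Let $\tilde x$ be the posted average. In experiment 0, $\bar x=\tilde x$ whenever $n'\ge1$. In experiment 1, every silent rater has rating $1$, so when there is at least one post,
$$\tilde x-\bar x=\frac{n'-N}{n'}\,(\tilde x-1).$$
Given $n'$, the number of silent raters stochastically dominates $\mathrm{Bin}(n',\eta\tau)$. The number of posts equal to $m$ dominates $\mathrm{Bin}(n',\eta)$. Every choice above has $n\tau\ge c\sqrt n$. So for each $n'\ge n$, we have $\tilde x-\bar x\ge\eta^2\tau/4$ with probability at least $0.9$.

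Lemma A.3 gives $R_n^{\rm un}\ge c\tau^2$, which is the claimed bound in each case. ∎

### A.4 Proof of Proposition 5.1

At $g\equiv1$, we have $H_r=\operatorname{diag}(Q(ar))_a\,A_r$. So $\det H_r$ is a nonzero rational function of $(P,g)$. For almost every pair, all $H_r$ and all $A_r$ are therefore invertible.

Group the states into blocks by their last letter. On block $r$, let $U_r$ have rows $\sigma E_aSE_r$, and let $V_r$ have columns $E_rSE_b\mathbf 1$. Then $H_r=U_rV_r$ and $H_{rs}=U_rS_{rs}V_s$. In particular, $U_r$ and $V_r$ are invertible.

The inverse of $T$ has entries $T^{-1}(rs,ar)=A_r^{-1}(s,a)$ and is zero elsewhere. Hence $S$ and $H$ are invertible, and (3) gives
$$I-(H^{-1})_{rr}H_r=V_r^{-1}(I-S^{-1})_{rr}V_r=\frac1{g_r}\Big(I-V_r^{-1}(T^{-1})_{rr}V_r\Big).$$
In the block $(T^{-1})_{rr}$, only the row of the state $rr$ can be nonzero. The right side thus differs from $I/g_r$ by a matrix of rank at most one. ∎
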